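# A Strict Rank Hierarchy for Quasiconcave Minimization and Reverse Convex Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that each additional unit of rank can make a nonconvex program intractable over the same polytope. For every fixed $k\ge2$ we construct $n$-dimensional cubes with $2n$ facets over which any rank-$k$ quasiconcave function can be minimized in subexponential time. Over these cubes, rank-$(k+1)$ minimization and linear programming with one rank-$k$ reverse convex constraint require exponentially many function evaluations by any deterministic algorithm. Both problems are also NP-hard for suitable polynomial-time computable functions. For $k=2$ the gap is wider: on a class of Leontief polytopes, every rank-two minimization problem is solved by inspecting $2n$ vertices, yet a linear program with one linear multiplicative constraint is NP-hard.

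**Key words:** Global optimization, Reverse convex program, Low-rank quasiconcave function, Parametric simplex algorithm, Shadow of a polytope.

## 1. Introduction

This paper compares two basic problems of low-rank nonconvex optimization [10]. Let $X\subseteq\mathbb R^n$ be a polytope. A function $f$ is of *rank $k$* if
$$f(x)=g(d_1^{\mathrm T}x,\dots,d_k^{\mathrm T}x)$$
for some quasiconcave $g$. The problems are
$$[\mathrm Q_k]\quad \text{minimize}\{f(x)\mid x\in X\},\qquad\qquad [\mathrm P_k]\quad \text{maximize}\{c^{\mathrm T}x\mid x\in X,\ f(x)\le0\}.$$
We treat $[\mathrm P_k]$ in decision form: is there a feasible point with $c^{\mathrm T}x\ge\gamma$? A standard instance of $[\mathrm P_2]$ is
$$\text{maximize}\{c^{\mathrm T}x\mid x\in X,\ (d_1^{\mathrm T}x)(d_2^{\mathrm T}x)\le d_0\},\tag{1.1}$$
where both factors are positive on $X$.

The image of $X$ under a linear map into $\mathbb R^k$ is called a *$k$-dimensional shadow* of $X$. Problem $[\mathrm Q_2]$ is solved by a one-parameter simplex method, which follows the boundary of a planar shadow [9, 21]. Pferschy and Tuy [19] solved $[\mathrm P_2]$ approximately through a sequence of rank-two minimizations over $X$ with cuts added. Kuno and Yamamoto [11] solved it exactly by following a curve through the cells of a two-parameter linear program. Their pivot counts were modest on random instances. This raises a question: if the one-parameter method is fast on $X$ for *every* objective, must $[\mathrm P_2]$ be tractable on $X$? More generally, is rank $k+1$ ever harder than rank $k$ over the same polytopes?

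Earlier results do not answer this. Over arbitrary polytopes, rank two is already NP-hard (Matsui [13]; see also Pardalos and Vavasis [18]), and planar shadows can be exponentially large [1, 5, 16]. The general positive results treat all fixed ranks alike. This is true of the bounds from edge directions [17], the smoothed bounds [7] and the approximation schemes [14]. The closest separation known to us is due to Chazelle, Edelsbrunner and Guibas [2] (see also [6, 12]): some three-dimensional polytopes with $N$ vertices have only planar shadows with $O(\log N/\log\log N)$ vertices. These polytopes have at least $N/2$ facets, so they separate no computational problems.

We prove that the hierarchy is strict at every rank. For each fixed $k\ge2$ and large $n$, we give an explicit polytope $X_{n,k}$ with $2n$ facets and the following properties.

* Every $k$-dimensional shadow has at most $2^{n^{o(1)}}$ vertices. Problems $[\mathrm Q_k]$ and $[\mathrm P_{k-1}]$ are solvable with $2^{n^{o(1)}}$ evaluations of $g$ (Theorem 4.6).
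* Some $(k+1)$-dimensional shadow has $2^n$ vertices. For odd $n$, any deterministic algorithm for $[\mathrm Q_{k+1}]$ or $[\mathrm P_k]$ that accesses $g$ only by evaluations needs $2^{(n-1)/2}$ of them. Both problems are NP-hard for a constructed family of polynomial-time computable functions $g$ (Theorem 5.2).

At rank two we prove more. On a class of Leontief polytopes, $[\mathrm Q_2]$ is solvable in polynomial time while (1.1) itself is NP-hard (Theorems 3.1 and 3.2). Our upper bounds need only quasiconcavity. The hard instances also satisfy the continuity, strict quasiconcavity and monotonicity assumed of $f$ in [11].

Section 2 parametrizes linear programs over cubes and defines $X_{n,k}$. Section 3 deals with rank two. Section 4 bounds the number of cells when there are $k$ parameters, and section 5 shows what one more parameter can do.

## 2. Parametrization of the problem

By a *cube* we mean a polytope
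$$X=\{x\in\mathbb R^n\mid l_j(x)\le x_j\le u_j(x),\ j=1,\dots,n\},$$
$$l_j(x)=l_j^0+\sum_{i>j}L_{ij}x_i,\qquad u_j(x)=u_j^0+\sum_{i>j}U_{ij}x_i,$$
where $l_j(x)<u_j(x)$ whenever $x$ satisfies the constraints with index larger than $j$. These are deformed products of intervals [1, 8]. Each $s\in\{-1,1\}^n$ determines a vertex $x(s)$, at which $x_j=u_j(x)$ if $s_j=1$ and $x_j=l_j(x)$ otherwise.

Write $y^+=\max\{y,0\}$ and $y^-=\max\{-y,0\}$. For an objective vector $w$, define multipliers successively by
$$y_i=w_i+\sum_{j<i}\bigl(U_{ij}y_j^+-L_{ij}y_j^-\bigr).\tag{2.1}$$
Substitution gives
$$w^{\mathrm T}x=\sum_j\bigl(y_j^+u_j^0-y_j^-l_j^0\bigr)-\sum_j\bigl[y_j^+(u_j(x)-x_j)+y_j^-(x_j-l_j(x))\bigr].\tag{2.2}$$
Hence $x(s)$ maximizes $w^{\mathrm T}x$ if $s_jy_j\ge0$ for all $j$, and it is the only maximizer if no $y_j$ vanishes.

Now let $w=C\xi$, where $C\in\mathbb R^{n\times k}$ and $\xi\in\mathbb R^k$. A *pattern* is a vector $\operatorname{sgn}y(\xi)$ without zero entries. The set of $\xi$ with a given pattern is its *cell*. It is an open cone defined by $n$ linear inequalities, and $y$ is linear on it. Let $T_k(X)$ be the maximum number of patterns over all $C$.

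LEMMA 2.1. *Every $k$-dimensional shadow of a cube $X$ has at most $T=T_k(X)$ vertices. For rational data, $[\mathrm Q_k]$ can be solved with $T$ evaluations of $g$, and $[\mathrm P_{k-1}]$ with $T^2$. The remaining work is $T^2$ times a polynomial in the input size.*

*Proof.* Consider the shadow $C^{\mathrm T}X$. Start from the open cone $\mathbb R^k$ and process $i=1,\dots,n$. On each current cone $y_i$ is linear. If it vanishes identically, assign it the sign $+1$. Otherwise split the cone into the nonempty open parts where $y_i>0$ and $y_i<0$.

The final cones have a dense union, so their vertices $x(s)$ include a preimage of every vertex of the shadow. Choose a nonzero point in each cone. Any two of these points have opposite nonzero signs in some $y_i$. A small generic change of $C$ preserves this and removes all zeros. There are therefore at most $T$ cones.

A quasiconcave function attains its minimum over a polytope at a vertex, which settles $[\mathrm Q_k]$. For $[\mathrm P_{k-1}]$, take the shadow given by $c,d_1,\dots,d_{k-1}$ and intersect it with the halfspace $c^{\mathrm T}x\ge\gamma$. Each vertex of the intersection is a listed point, or the point where a segment between two listed points meets $c^{\mathrm T}x=\gamma$. It suffices to test these. □

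Fix $k\ge2$, and let
$$\epsilon=2^{-n},\qquad a_i=(1,i,\dots,i^{k-2})^{\mathrm T}\in\mathbb R^{k-1}.$$
Define a strictly lower triangular matrix $M$ by
$$M_{ij}=\begin{cases}\epsilon\,(a_i^{\mathrm T}a_j+1)&\text{if } i=j+1,\\ \epsilon\,a_i^{\mathrm T}a_j&\text{if } i>j+1.\end{cases}$$
Our polytope is
$$X_{n,k}=\Bigl\{x\in\mathbb R^n\Bigm| |x_j|\le1+\sum_{i>j}M_{ij}x_i,\ j=1,\dots,n\Bigr\}.\tag{2.3}$$

We always assume that $n$ is large in terms of $k$. The symbol $\tilde O(t)$ denotes a number, vector or matrix whose entries are at most $n^{O(1)}t$ in absolute value, where the exponent depends only on $k$. By backward induction, the right-hand sides in (2.3) equal $1+\tilde O(\epsilon)$ on $X_{n,k}$, so $X_{n,k}$ is a cube. Recursion (2.1) becomes
$$y=w+M|y|.\tag{2.4}$$
Without the terms $a_i^{\mathrm T}a_j$ we would have a Klee–Minty cube. We will use the Vandermonde inequality
$$\det[a_{i_1},\dots,a_{i_{k-1}}]\ge1\qquad(i_1<\dots<i_{k-1}).\tag{2.5}$$

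## 3. Separation at rank two

We call a cube *Leontief* if $L=0$ and $U\ge0$. Then (2.1) reads $y=w+Uy^+$, which up to scaling is the recursion of an acyclic optimal stopping problem.

### 3.1. PLANAR SHADOWS

The next proof uses the classical convexity of least solutions of such systems; compare [3, 4].

THEOREM 3.1. *If $X$ is a Leontief cube or $X=X_{n,k}$, then $T_2(X)\le2n$. Hence $[\mathrm Q_2]$ over $X$ is solvable in polynomial time with $2n$ evaluations of $g$.*

*Proof.* For $X_{n,k}$, substituting $|y|=2y^+-y$ in (2.4) gives
$$y=(I+M)^{-1}w+2(I+M)^{-1}My^+.$$
The entries of $(I+M)^{-1}M$ below the diagonal are $M_{ij}+\tilde O(\epsilon^2)>0$. So in both cases, $y_i$ is a linear function of $\xi$ plus a nonnegative combination of the $y_j^+$ with $j<i$.

By induction, each $y_i$ is convex and positively homogeneous. Thus $\{\xi\in\mathbb R^2\mid y_i(\xi)\le0\}$ is a convex cone, and its boundary meets the unit circle in at most two points. These points, taken for all $i$, cut the circle into at most $2n$ arcs. Each arc carries at most one pattern. □

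### 3.2. THE LINEAR MULTIPLICATIVE CONSTRAINT

As in [13, 18], the following reduction uses a low-rank quadratic form that detects vertices.

THEOREM 3.2. *Problem (1.1) is NP-hard over Leontief cubes. So is the minimization of the rank-three concave function $\sqrt{(d_1^{\mathrm T}x)(d_2^{\mathrm T}x)}-c^{\mathrm T}x$.*

*Proof.* Let $G$ be a graph on $\{1,\dots,m\}$ with edge set $E$ and stability number $\alpha$. It is NP-hard to decide whether $\alpha\ge K$ for a given $K\in\{1,\dots,m\}$. Put $\delta=1/(100m^3)$, $R=4/\delta$ and $\theta=K-\frac12$. For variables $x_0,\dots,x_m$, let
$$d_1=(1,\delta,\dots,\delta)^{\mathrm T},\quad d_2=(\theta,R^2,R^4,\dots,R^{2m})^{\mathrm T},\quad c=(0,R,R^2,\dots,R^m)^{\mathrm T}.$$
Define
$$F(x)=(d_1^{\mathrm T}x)(d_2^{\mathrm T}x)-(c^{\mathrm T}x)^2,\qquad B(x)=x_0\sum_{i\ge1}x_i-\sum_{ij\in E}x_ix_j.$$
Expanding the products gives
$$F(x)=\theta x_0^2-B(x)+\sum_{i\ge1}\pi_ix_i\,(u_i(x)-x_i),\tag{3.1}$$
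where $\pi_i=(1-\delta)R^{2i}$ and
$$\pi_iu_i(x)=(R^{2i}+\delta\theta+1)x_0+\sum_{1\le j<i}\bigl(\delta R^{2i}+\delta R^{2j}-2R^{i+j}-e_{ij}\bigr)x_j.$$
Here $e_{ij}$ is $1$ if $ij\in E$ and $0$ otherwise. In $u_i$, the coefficient of $x_0$ lies in $[1,1+2\delta]$, and the other coefficients lie in $[0,2\delta]$.

Let $\Gamma=2mR^m$ and
$$X=\{x\mid 1\le x_0\le\Gamma,\ \ 0\le x_i\le u_i(x),\ i=1,\dots,m\}.$$
With the variables listed in reverse order, $X$ is a Leontief cube. Both $d_1^{\mathrm T}x$ and $d_2^{\mathrm T}x$ are positive on it.

On the facet $x_0=1$, induction gives $1\le u_i(x)\le1+\beta$ with $\beta=4m\delta$. For $x_0=1$ the function $B$ is multilinear, and its maximum over $[0,1]^m$ is $\alpha$. Its maximum over $[0,1+\beta]^m$ is at most $\alpha+m\beta+\frac32m^2\beta<\alpha+\frac12$. If $\alpha<K$, then (3.1) gives $F>0$ on this facet. By homogeneity, $F>0$ on all of $X$.

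Suppose instead that $S$ is a stable set of size $K$. Set $x_0=1$, $x_i=u_i(x)$ for $i\in S$, and $x_i=0$ otherwise. Then $F(x)\le\theta-K<0$ and $1\le c^{\mathrm T}x\le\Gamma$. Scaling $x$ by $\Gamma/c^{\mathrm T}x$ gives a point of $X$ with $F<0$ and objective value $\Gamma$.

Thus (1.1) with $d_0=\Gamma^2$ has a feasible point of value at least $\Gamma$ if and only if $\alpha\ge K$. Since $c^{\mathrm T}x\ge0$ on $X$, the concave function in the theorem has the same sign as $F$. □

REMARK. The one-parameter procedures START1 and START2 of [11] follow planar shadows, so on a Leontief cube they meet at most $2n$ breakpoints. The difficulty in Theorem 3.2 comes from the two-parameter search.

## 4. The number of cells for $k$ parameters

Convexity controls only planar shadows, and higher ranks need another argument. We will show that when two parameter vectors disagree strongly at an early index, one of them gives a direction which acts on later rows like a polynomial of degree at most $k-2$. We call such a direction *idle*. Once $k-1$ idle directions have been found, few patterns remain.

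We divide parameter vectors into classes by rounds of sign tests, in the spirit of Mulmuley [15]. We use the standard fact that $h$ affine functions on $\mathbb R^k$ take at most $(2h+1)^k$ sign vectors.

### 4.1. SUBSYSTEMS

Let $\Sigma$ be a diagonal matrix with entries in $\{-1,0,1\}$, and put
$$N(\Sigma)=(I-M\Sigma)^{-1}M=M+M\Sigma M+\cdots.$$
Its $(i,j)$ entry is a sum over increasing paths from $j$ to $i$. A step $l\to l'$ has weight $M_{l'l}$, and an interior vertex $l$ has weight $\Sigma_{ll}$. Hence
$$N(\Sigma)=M+\tilde O(\epsilon^2).\tag{4.1}$$

A *system on* $A\subseteq\{1,\dots,n\}$ is a recursion
$$y=C\xi+N(\Sigma)_{AA}|y|,\qquad y\in\mathbb R^A,\quad \xi\in\mathbb R^k,$$
where $C\in\mathbb R^{A\times k}$ is arbitrary and $\Sigma$ vanishes on $A$. Patterns and cells are defined as before. The case $A=\{1,\dots,n\}$ is (2.4).

Let $W\subseteq A$ and $s\in\{-1,0,1\}^{A\setminus W}$. Put $N'=N(\Sigma+\operatorname{diag}s)$, and define the *defects*
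$$z_j=|y_j|-s_jy_j\ge0\qquad(j\in A\setminus W).$$
Substituting $|y_j|=s_jy_j+z_j$ and eliminating the $y_j$ with $j\notin W$ gives
$$y_W=C'\xi+N'_{WW}|y_W|+N'_{W,A\setminus W}\,z,\tag{4.2}$$
where
$$C'=C_W+N'_{W,A\setminus W}\operatorname{diag}(s)\,C_{A\setminus W}.\tag{4.3}$$
Dropping the last term of (4.2) leaves a system on $W$, the *restriction* by $s$. By triangularity, only indices $j<\max W$ matter.

A system on $A$ has $r$ *idle directions* if there are vectors $\delta_1,\dots,\delta_r\in\mathbb R^k$, index sets $J_1<\dots<J_r<A$, and points $v_l\in\operatorname{conv}\{a_j\mid j\in J_l\}$ such that
$$|(C\delta_l)_i-a_i^{\mathrm T}v_l|\le r\sqrt\epsilon\qquad(i\in A,\ l=1,\dots,r).\tag{4.4}$$
Here $J<J'$ means that every element of $J$ is smaller than every element of $J'$.

LEMMA 4.1. *A system with $k-1$ idle directions has at most $2(n+1)^{k-1}$ patterns.*

*Proof.* We may assume $|A|\ge k$. Let $V=[v_1,\dots,v_{k-1}]$. By multilinearity and (2.5), $\det V\ge1$, so $V^{-1}=\tilde O(1)$. For $\Delta=[\delta_1,\dots,\delta_{k-1}]V^{-1}$, the rows of $C\Delta$ are $a_i^{\mathrm T}+\tilde O(\sqrt\epsilon)$. In particular $\Delta$ has rank $k-1$.

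Complete its columns to a basis by a vector $\delta_0$, and write $\xi=t\delta_0+\Delta\eta$. Cells are open cones, so every pattern occurs with $t=1$ or $t=-1$. Fix $t$. The solutions for two values $\eta,\eta'$ satisfy
$$y-y'=(I-N(\Sigma)_{AA}D)^{-1}C\Delta(\eta-\eta')$$
for a diagonal matrix $D$ with entries in $[-1,1]$.

The matrix multiplying $\eta-\eta'$ again has rows $a_i^{\mathrm T}+\tilde O(\sqrt\epsilon)$. By (2.5) and Cramer's rule, any $k$ of its rows satisfy a linear relation whose coefficients strictly alternate in sign. Hence $y-y'$ cannot strictly alternate on those rows, and the two alternating sign vectors cannot both occur there.

Sauer's lemma [20] states that a family of sign vectors of length at most $n$, which realizes all $2^k$ possibilities on no $k$ coordinates, has at most $\sum_{i<k}\binom ni\le(n+1)^{k-1}$ members. Apply it for each value of $t$. □

LEMMA 4.2. *Consider a system on $A$ with $r<k-1$ idle directions. Let $W\subseteq A$, let $s\in\{-1,1\}^{A\setminus W}$, and let $p<\min W$. Suppose that some parameter vector $\xi'$ satisfies:*

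*(i) $|y_j|\le2/\epsilon$ for $j\in W$;*

*(ii) $z_j\le2$ for $j\in A\setminus W$ with $p\le j<\max W$;*

*(iii) $z_j>\epsilon^{-3}$ for some $j\in A$ with $j<p$.*

*Then the restriction to $W$ by $s$ has $r+1$ idle directions.*

*Proof.* By (4.3), $C'\delta_l=(C\delta_l)_W+\tilde O(\epsilon)$. So the old directions satisfy (4.4) with tolerance $(r+1)\sqrt\epsilon$.

Let $J_{r+1}=\{j\in A\mid j<p\}$ and $\zeta=\sum_{j\in J_{r+1}}z_j>\epsilon^{-3}$. For $i\in W$ and $j\in J_{r+1}$ we have $i\ge j+2$. Thus (4.1) and (4.2) give
$$(C'\xi')_i=-\sum_{j\in J_{r+1}}\bigl(\epsilon\,a_i^{\mathrm T}a_j+\tilde O(\epsilon^2)\bigr)z_j+\tilde O(1/\epsilon).$$
Take $\delta_{r+1}=-\xi'/(\epsilon\zeta)$ and $v_{r+1}=\sum_{j\in J_{r+1}}(z_j/\zeta)a_j$. The error in (4.4) is $\tilde O(\epsilon)$. □

### 4.2. TWO WAYS OF DETERMINING SIGNS

In the next two lemmas, $Z$ is a finite set of parameter vectors at which no entry of $y$ vanishes. The first lemma says that $k$ consecutive small entries hide everything before them.

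LEMMA 4.3. *Let $B\subseteq A$, let $i_1<\dots<i_k$ be consecutive elements of $B$, and let $B'=\{j\in B\mid j>i_1\}$. Suppose that $|y_{i_1}|,\dots,|y_{i_k}|\le1$ on $Z$. Suppose also that $\operatorname{sgn}y_j$ is constant on $Z$ for each $j\in A\setminus B$ with $i_1<j<\max B$. Then there is a system on $B'$ whose solution $\hat y$ has no zero entry on $Z$ and satisfies $\|\hat y-y_{B'}\|_\infty\le1/\epsilon$ on $Z$.*

*Proof.* Apply (4.2) with $W=B'$. Let $s_j$ be the constant sign for the indices $j$ mentioned in the lemma, and $0$ for the others. Only defects with $j\le i_1$ contribute, and that of $i_1$ is at most $1$.

A path of nonzero weight from $j<i_1$ to $i>i_1$ cannot visit $i_1$. It therefore has a step $l\to l'$ with $l<i_1<l'$, whose weight is $\epsilon\,a_{l'}^{\mathrm T}a_l$. Factoring each path at this step gives
$$y_{B'}=C'\xi+G\eta+N'_{B'B'}|y_{B'}|+\tilde O(\epsilon).$$
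Here $\eta\in\mathbb R^{k-1}$ depends on $\xi$, while $G$ is a fixed matrix with rows $a_i^{\mathrm T}+\tilde O(\epsilon)$.

Let $J=\{i_2,\dots,i_k\}$. The rows in $J$ involve only entries $y_j$ with $j\in J$, so $G_J\eta=-C'_J\xi+\tilde O(1)$. By (2.5), $G_J^{-1}=\tilde O(1)$. Consequently
$$y_{B'}=\hat C\xi+N'_{B'B'}|y_{B'}|+\tilde O(1),\qquad \hat C=C'-GG_J^{-1}C'_J.$$
Since $N'=\tilde O(\epsilon)$, the solution of the system with matrix $\hat C$ differs from $y_{B'}$ by $\tilde O(1)$. A small generic change of $\hat C$ removes its zeros on $Z$. □

LEMMA 4.4. *Let $A'$ be an initial segment of $A$. Suppose that one vector $s\in\{-1,1\}^{A'}$ has $s_j=\operatorname{sgn}y_j(\xi)$ whenever $\xi\in Z$ and $|y_j(\xi)|>\epsilon^{-3}$. Then $Z$ splits into $n^{O(1)}$ classes with the following property. For each class there is a set $K\subseteq A'$ on which the signs of $y$ are constant, and which contains every $j\in A'$ with $|y_j|\ge1$ at some point of the class.*

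*Proof.* Let $y^s(\xi)$ solve the linear system on $A'$ obtained by replacing $|y_j|$ with $s_jy_j$. If $s$ is correct wherever $|y_j|>t$, then all defects are at most $2t$. Hence
$$\|y^s-y_{A'}\|_\infty=\tilde O(\epsilon t)\le\sqrt\epsilon\,t.$$

Split $Z$ according to $\operatorname{sgn}y^s$, which gives $n^{O(1)}$ classes. In each class replace $s$ by this sign vector, counting zero as positive. The new $s$ is correct wherever $|y_j|>\sqrt\epsilon\,t$.

Starting from $t=\epsilon^{-3}$, the seventh linear system has error at most $\sqrt\epsilon<\frac14$. Split once more by the position of each $y^s_j$ relative to $\pm\frac12$, and take $K=\{j\mid |y^s_j|>\frac12\}$. □

### 4.3. PROCEDURE FOR CLASSIFYING PATTERNS

Let $Q_r(m)$ be the least nonnegative number such that every system with $|A|\le m$ and $r$ idle directions has at most $2^{Q_r(m)}$ patterns.

LEMMA 4.5. *For $0\le r<k-1$ and integers $1\le m,q\le n$,*
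$$Q_r(m)\le O(\log n)\cdot\Bigl[\,Q_0(\lceil m/q\rceil)+q\log n+q\,Q_{r+1}(m)\Bigr].\tag{4.5}$$

*Proof.* Take a system with $|A|\le m$ and $r$ idle directions, and choose one point from each cell. Divide $A$ into at most $q$ consecutive *blocks* of at most $\lceil m/q\rceil$ indices.

We repeatedly split the chosen points into classes. For each block, a class carries a *working set* $B$ and a list of *deferred sets*, subject to two invariants:

* The working set and the deferred sets are disjoint and do not interleave, and $B$ precedes the deferred sets.
* Every other index of the block has constant sign on the class.

Initially there is one class, each $B$ is the whole block, and nothing is deferred.

**Procedure ROUND.** If a block has $|B|<2k$, split the class by the signs on $B$ and set $B:=\emptyset$. For every other block let $b=\lfloor|B|/(2k)\rfloor$. While treating this block, rescale each point by a positive factor so that the $b$th largest of the numbers $|y_j|$, $j\in B$, equals $1$. Rescaling changes no pattern of any system. Carry out Steps 1 and 2 for all blocks together, and then Steps 3 and 4 block by block.

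*Step 1.* Cut the first $bk$ elements of $B$ into $b$ runs of length $k$. Fewer than $b$ entries exceed $1$ in absolute value, so some run $i_1<\dots<i_k$ has all $|y_{i_l}|\le1$. Split the class according to the first such run.

*Step 2.* Lemma 4.3 now gives a solution $\hat y$ for each block. Split the class according to the patterns of all these solutions.

*Step 3.* Split according to the set
$$H=\{j\in B\mid j>i_k,\ |\hat y_j|>1/\epsilon\},$$
and let $W=\{j\in B\mid j>i_k\}\setminus H$. On the resulting class the signs of $y_H$ are constant, and $|y_j|\le2/\epsilon$ for $j\in W$.

*Step 4.* Mark a point $\xi$ if its class contains a *partner* $\xi'$ such that, for some $j\in A$ with $j<i_1$,
$$\operatorname{sgn}y_j(\xi)\ne\operatorname{sgn}y_j(\xi')\quad\text{and}\quad|y_j(\xi')|>\epsilon^{-3}.$$
Separate the marked points from the unmarked ones.

(a) For the marked points, defer $W$ if it is nonempty, and set $B:=\{j\in B\mid j\le i_k\}$.

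(b) The unmarked points satisfy the hypothesis of Lemma 4.4 with $A'=\{j\in A\mid j\le\max B\}$. For $j<i_1$ this holds because none of them has a partner. For $j\ge i_1$, either the sign is constant or $|y_j|\le2/\epsilon$. Apply the lemma and set $B:=B\setminus K$.

*Number of classes.* The procedure preserves the invariants. Case (a) at least halves $B$, and case (b) removes at least $b\ge|B|/(4k)$ indices. So all working sets are empty after $O(\log n)$ rounds.

Let $T=2^{Q_0(\lceil m/q\rceil)}$. In Step 2, all cells of the systems involved are described by at most $n^2T$ linear forms. This step therefore splits a class into at most $(2n^2T+1)^k$ parts. Every other step splits it into $n^{O(1)}$ parts per block; for Step 3, note that $\hat y$ is linear on the class. This accounts for the first two terms of (4.5).

*Patterns within a final class.* A final class has deferred sets $W_1<\dots<W_t$ with $t=O(q\log n)$, and all other signs are constant on it. Split it by the signs on $W_1$, then by those on $W_2$, and so on.

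When we reach $W=W_l$, all signs outside $W$ and before $\max W$ are constant on the current subclass. Let $s$ be the pattern on $A\setminus W$ of one of its points $\xi$. On this subclass, $y_W$ solves the restriction by $s$.

The point $\xi$ was marked when $W$ was deferred. Its partner $\xi'$, scaled as at that time, satisfies the hypotheses of Lemma 4.2 with $p=i_1$. Indeed, (i) comes from Step 3 and (iii) from Step 4. For (ii), the indices $i_1,\dots,i_k$ have $|y_j(\xi')|\le1$. At every other index in question, the signs of $\xi$ and $\xi'$ agree, by Step 3 and the second invariant.

Hence at most $2^{Q_{r+1}(m)}$ sign vectors occur on $W$. This gives the last term of (4.5). □

THEOREM 4.6. *For fixed $k\ge2$, we have $T_k(X_{n,k})\le2^{n^{o(1)}}$. Hence every $k$-dimensional shadow of $X_{n,k}$ has at most $2^{n^{o(1)}}$ vertices. Problems $[\mathrm Q_k]$ and $[\mathrm P_{k-1}]$ over $X_{n,k}$ are solvable with $2^{n^{o(1)}}$ evaluations of $g$, and further work $2^{n^{o(1)}}$ times a polynomial in the input size.*

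*Proof.* Fix $\nu\in(0,\frac12)$. For $r=0,\dots,k-2$, put $\mu_r=\nu^{k-1-r}$ and $q_r=\lceil n^{\mu_r}\rceil$. Then
$$\sum_{l<r}\mu_l\le2\nu\mu_r,\qquad \sum_l\mu_l\le2\nu.$$
Apply (4.5) with $q=q_r$ for $r=0,\dots,k-2$ in turn, and finish with Lemma 4.1. This gives
$$Q_0(m)\le n^{o(1)}\Bigl[n^{2\nu}+\sum_{r=0}^{k-2}n^{2\nu\mu_r}\,Q_0(\lceil m/q_r\rceil)\Bigr].$$
Since $Q_0(1)\le1$, induction on $\lceil\tau/\mu_0\rceil$ yields
$$Q_0(\lceil n^\tau\rceil)\le n^{2\nu+2\nu\tau+o(1)}\qquad(0\le\tau\le1).$$
The depth of this induction does not depend on $n$. Thus $\log_2T_k(X_{n,k})\le Q_0(n)\le n^{4\nu+o(1)}$ for every such $\nu$. Lemma 2.1 gives the remaining assertions. □

## 5. The effect of one more parameter

With $k+1$ parameters, $k-1$ of them can cancel the low-rank part of $M$, and two remain for the Klee–Minty part.

Let $P$ be the $n\times(k-1)$ matrix with rows $a_i^{\mathrm T}$. Its first column is the all-ones vector $\mathbf 1$. Let $e$ be the first unit vector, and put
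$$\omega_i=(4/\epsilon)^{n-i},\qquad \rho=(2\omega_1,\dots,2\omega_n)^{\mathrm T}.$$
The columns of $P$, together with $e$ and $\rho$, are $k+1$ linearly independent vectors.

LEMMA 5.1. *Let $s\in\{-1,1\}^n$ and $r_n\in\{0,1\}$. One can compute in polynomial time an objective*
$$w=Pv+te-\rho,\qquad v_1<0,\quad \|v\|_\infty,|t|\le2^{2n^2},$$
*for which (2.4) has the solution $y_j=s_jr_j$, with $r_j\ge1$ for all $j<n$.*

*Proof.* For $i=n,\dots,2$, define $r_{i-1}$ by
$$\epsilon\,r_{i-1}=2\omega_i+s_ir_i+\epsilon\sum_{j\ge i}a_i^{\mathrm T}a_j\,r_j.\tag{5.1}$$
If $0\le r_j\le\omega_j$ for $j\ge i$, the right-hand side lies in $[\omega_i,4\omega_i]$. So $1\le r_{i-1}\le\omega_{i-1}$ by induction.

Set $v=-\epsilon\sum_jr_ja_j$. For $i\ge2$, row $i$ of (2.4) with $y_j=s_jr_j$ is exactly (5.1). Choose $t$ to satisfy row 1. Both $v$ and $t$ are $\tilde O(\omega_1)$. □

THEOREM 5.2. *Fix $k\ge2$ and let $n$ be large.*

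*(i) Some $(k+1)$-dimensional shadow of $X_{n,k}$ has $2^n$ vertices.*

*(ii) Let $n$ be odd. Any deterministic algorithm for $[\mathrm P_k]$ or $[\mathrm Q_{k+1}]$ over $X_{n,k}$ that accesses $g$ only by evaluations needs at least $2^{(n-1)/2}$ of them in the worst case.*

*(iii) Both problems are NP-hard over the polytopes $X_{n,k}$, for a family of functions $g$ that are specified by Boolean formulas and can be evaluated in polynomial time.*

*In (ii) and (iii), $g$ is continuous, concave and nondecreasing, and the vectors $d_l$ are linearly independent.*

*Proof.* (i) Take $r_n=1$ in Lemma 5.1. By (2.2), every vertex is the unique maximizer of an objective in the span of $P$, $e$ and $\rho$.

We prove (ii) and (iii) first for $[\mathrm P_k]$, with $c=-\mathbf 1$ and $\gamma=0$. Let
$$Y=\{x\in X_{n,k}\mid \mathbf 1^{\mathrm T}x\le0\},\qquad \mathcal S=\{s\in\{-1,1\}^{n-1}\mid s_{2i}=-s_{2i-1}\text{ for all }i\}.$$

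For $s\in\mathcal S$, take the objective $w^s$ of Lemma 5.1 with $r_n=0$. By (2.2), its maximum over $X_{n,k}$ is $h_s=\sum_jr_j$. The maximum is attained on an edge along which $x_n$ runs through $[-1,1]$ and $x_j=s_j+\tilde O(\epsilon)$ for $j<n$. On this edge $\mathbf 1^{\mathrm T}x=x_n+\tilde O(\epsilon)$, so the edge contains a point $x^s$ with $\mathbf 1^{\mathrm T}x^s=0$.

Put $\bar w^s=w^s-v_1\mathbf 1$. Then $(\bar w^s)^{\mathrm T}x^s=h_s$. Since $v_1<0$, we also have $(\bar w^s)^{\mathrm T}x\le(w^s)^{\mathrm T}x$ on $Y$. Now (2.2), together with $r_j\ge1$ and $u_j(x)\ge\frac12$, shows that
$$x\in Y,\quad(\bar w^s)^{\mathrm T}x>h_s-\tfrac12\quad\Longrightarrow\quad\operatorname{sgn}x_j=s_j\ \text{ for all }j<n.\tag{5.2}$$

Let $p_1,\dots,p_{k-1}$ be $e$ and the columns of $P$ other than $\mathbf 1$. With $\Lambda=4k\,2^{2n^2}$, define
$$d_l=\rho+\Lambda p_l\quad(l<k),\qquad d_k=\rho-\Lambda\sum_{l<k}p_l.$$
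These vectors are linearly independent. Let $D$ be the matrix with rows $d_l^{\mathrm T}$. The bounds in Lemma 5.1 give $-\bar w^s=D^{\mathrm T}\lambda^s$ for a positive vector $\lambda^s$ whose entries sum to $1$.

For $\eta\in\mathbb R^k$ and $\mathcal T\subseteq\mathcal S$, define
$$\begin{aligned}\phi(\eta)&=\min\{\tau\mid Dx\le\eta+\tau\mathbf 1,\ x\in Y\},\\ \ell_s(\eta)&=(\lambda^s)^{\mathrm T}\eta+h_s,\\ g_{\mathcal T}(\eta)&=\min\bigl\{\tfrac12-\phi(\eta),\ \min_{s\in\mathcal T}\ell_s(\eta)\bigr\}.\end{aligned}$$
The function $\phi$ is finite, convex and nonincreasing. So $g_{\mathcal T}$ is continuous, concave and nondecreasing. We have $g_\emptyset(Dx)\ge\frac12$ on $Y$, while $\ell_s(Dx^s)=0$. Hence $Y$ contains a point with $g_{\mathcal T}(Dx)\le0$ if and only if $\mathcal T\ne\emptyset$.

Given $\eta$, let $x$ be optimal in the linear program defining $\phi(\eta)$. If $\ell_s(\eta)<\frac12-\phi(\eta)$, then
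$$-(\bar w^s)^{\mathrm T}x=(\lambda^s)^{\mathrm T}Dx\le(\lambda^s)^{\mathrm T}\eta+\phi(\eta)<\tfrac12-h_s.$$
By (5.2), $s$ is then the sign vector of $(x_1,\dots,x_{n-1})$. So at most one $s$ can affect the value at $\eta$, and one linear program identifies it.

After fewer than $|\mathcal S|=2^{(n-1)/2}$ evaluations of $g_\emptyset$, there is therefore an $s$ for which $g_{\{s\}}$ would have given the same answers. This proves (ii).

For (iii), identify $\mathcal S$ with the truth assignments of $(n-1)/2$ variables, and let $\mathcal T$ consist of those satisfying a given formula. Evaluating $g_{\mathcal T}$ takes one linear program, one evaluation of the formula and one application of Lemma 5.1. The answer to $[\mathrm P_k]$ is yes exactly when the formula is satisfiable.

For $[\mathrm Q_{k+1}]$, repeat the argument with $Y=X_{n,k}$ and $\bar w^s=w^s$. Include $\mathbf 1$ among the vectors $p_l$, so that $k+1$ replaces $k$ in the definitions of $\Lambda$ and $D$. The minimum of $g_{\mathcal T}(Dx)$ is then nonpositive exactly when $\mathcal T\ne\emptyset$. □

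REMARK. For $k\ge3$ we have not proved that $T_k(X_{n,k})$ is polynomial in $n$, as it is for $k=2$. Nor have we proved NP-hardness over $X_{n,k}$ for one fixed algebraic function $g$. Both questions remain open.
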